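# Pointwise Estimation of a Density with Spectrum in a Ball or a Cube: New Flat-Top Kernels and the Price of Dimension

Claude

*Autonomous unpublished manuscript*

The value at one point of a density on $R^d$ is to be estimated from $N$ independent observations, given that the characteristic function vanishes outside a known Euclidean ball or cube. Errors are measured relative to the largest value that such a density can take. For the ball, a flat-top kernel is constructed whose mean squared error is at most $C/N$, with $C$ independent of $d$; this is minimax up to an absolute constant. For the cube, a flat-top kernel with maximal risk $(1/2+1/\sqrt3)^d/N$ is constructed, and no unbiased estimator improves on this by more than $1/N$. For $d=1$ the exact asymptotic minimax constant is obtained. Finally, the best biased estimator for the cube needs $\exp\{\Theta(d^{1/4})\}$ observations to reach a fixed, sufficiently small error.

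*AMS subject classifications:* primary 62G07; secondary 62C20, 62H12.

*Key words and phrases:* band-limited density; curse of dimensionality; flat-top kernel; mean squared error; minimax risk.

## 1. INTRODUCTION

Let $X_1,\dots,X_N$ be independent random vectors in $R^d$ with common continuous density $f$ and characteristic function $\phi(s)=\int e^{i(s\cdot y)}f(y)\,dy$. A kernel estimator of $f(x)$ has the form

$$\hat f(x)=\frac1N\sum_{i=1}^N\Lambda(x-X_i).\tag{1}$$

Politis and Romano (1999) studied *flat-top* kernels, whose Fourier transform $\lambda$ equals one for $\|s\|_p\le 1/h$ and vanishes for $\|s\|_p>c/h$, where $1\le c\le\infty$. Their $\sqrt N$-consistency theorem (their Theorem 3) rests on the following hypothesis.

*Condition $C_3$.* For some $p\in[1,\infty]$ and $B>0$, $\phi(s)=0$ whenever $\|s\|_p\ge B$.

The theorem says that, for fixed $h\le1/B$, the estimator is unbiased and has Mean Squared Error (MSE) of order $1/N$. In their Remark 5 they observe that this order does not involve $d$, and suggest that the curse of dimensionality is absent. The constant in the theorem does involve $d$, however, and so does the sample size at which the estimator becomes informative. These two quantities are the subject of this paper.

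A unit of error is needed in order to compare dimensions. Fix $p$ and $B$, let $\mathcal F_p$ be the class of densities satisfying Condition $C_3$, and put

$$S_p=\{s:\|s\|_p\le B\},\qquad M_p=(4\pi)^{-d}\,\mathrm{vol}(S_p).$$

We treat $p=2$ and $p=\infty$, the two values that Politis and Romano recommend. In both cases $f(x)$ ranges over exactly $[0,M_p]$ as $f$ ranges over $\mathcal F_p$; cf. Siegel (1935) and Gorbachev (2001). We therefore define

$$R_p(N,d)=M_p^{-2}\,\inf_T\,\sup_{f\in\mathcal F_p}E\,(T-f(x))^2,\tag{2}$$

where the infimum is over all estimators. This number depends on neither $x$ nor $B$, and the constant estimator $M_p/2$ shows that it is at most $1/4$. The usual variance bound for (1) is $M_p\int\Lambda^2/N$. Since Parseval's identity gives $\int\Lambda^2\ge2^dM_p$ for a flat-top kernel, that argument yields at best $R_p\le2^d/N$. Section 3.1 shows that the variance of the customary kernels really is exponential in $d$.

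Estimation under Condition $C_3$ was studied by Davis (1977) and by Ibragimov and Khas'minskii (1982), who found the asymptotic minimax constant for the *integrated* squared error. Later work includes Devroye (1992) on $L_1$ error, Chacón *et al.* (2007) on the kernels that permit the parametric rate, Politis (2003) and Efromovich (2008) on adaptation, Hjort and Ushakov (1999) on finite-sample bounds, and Tsuruta (2026) on circular data. Sharp *pointwise* results are known for classes in which the bandwidth tends to zero; see Sacks and Ylvisaker (1981) and Golubev and Levit (1996). In all of this work the dimension is fixed. General theory relates risks such as (2) to a Hellinger modulus of continuity (Donoho and Liu (1991), Juditsky and Nemirovski (2009)), but leaves that modulus to be evaluated. To our knowledge, neither the dependence of (2) on $d$ nor its asymptotic constant for $d=1$ has been determined before.

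We show that the answer depends on the shape of the spectrum. For the ball, a suitable flat-top kernel replaces $2^d$ by an absolute constant. For the cube, the base $2$ can be lowered to $1.077\ldots$, and no further by unbiased estimators. A biased kernel does much better in high dimension: at a fixed small error, the logarithm of the necessary and sufficient sample size is of order $d^{1/4}$.

The kernels and the theorems are presented in Section 2. Section 3 compares them with the customary choices and states their limitations, and Section 4 gives the proofs.

## 2. THE NEW KERNELS AND THEIR MEAN SQUARED ERROR

Our kernels are bounded and even, but we do not require them to decay. Such a kernel will be called *flat-top* if $\int\Lambda g=g(0)$ for every continuous integrable $g$ whose Fourier transform vanishes outside $S_p$. Its transform, as a distribution, then equals one in the interior of $S_p$, and (1) is unbiased on $\mathcal F_p$.

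We begin with the ball. Let $\nu=d/2$, let $J=J_\nu$ and $Y=Y_\nu$ be the Bessel functions of order $\nu$, and put $H=J+iY$. For $t>0$ let $\xi=\sqrt{t^2-\nu^2}$, read as $i\sqrt{\nu^2-t^2}$ when $t<\nu$. Define

$$W(t)=\frac{2\xi H(t)}{\xi J(t)+itJ'(t)},\qquad K^\circ(t)=\mathrm{Re}\,W(t),\qquad K^\circ(0)=1.\tag{3}$$

**THEOREM 1.** *Let $p=2$. The kernel $\Lambda(u)=M_2K^\circ(B\|u\|_2/2)$ is flat-top, and there is an absolute constant $C$ such that, for all $N\ge1$, $d\ge1$, $x\in R^d$ and $f\in\mathcal F_2$,*

$$MSE(\hat f(x))\le CM_2^2/N.$$

*Moreover, $1/(64N)\le R_2(N,d)\le C/N$.*

*Remark 1.* Formula (3) was suggested by the quadrature formulas at Bessel zeros of Ben Ghanem and Frappier (1998); the term $itJ'$ removes the real poles of $H/J$. The proof shows that $K^\circ$ is bounded uniformly in $d$. Hence $\|g\|_\infty\le CM_2\|g\|_1$ for integrable $g$ with spectrum in $S_2$. For comparison, Dai *et al.* (2021) obtained this inequality with $(2\sqrt{2/e}+o(1))^d$ in place of $C$.

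We turn to the cube. Let $j_0(t)=\sin t/t$ and $j_1=-j_0'$. For $\gamma>0$ define

$$K_\gamma(y)=\frac{j_0(t)^2+\gamma\,t^{-1}j_1(t)\cos t}{j_0(t)^2+\gamma^2j_1(t)^2},\qquad t=\pi y,\tag{4}$$

and let $\hat f_\gamma$ be the estimator (1) with $\Lambda(u)=M_\infty\prod_{j=1}^dK_\gamma(Bu_j/(2\pi))$. Put

$$\kappa=\frac12+\frac1{\sqrt3}=1.07735\ldots$$

**THEOREM 2.** *Let $p=\infty$. The kernel of $\hat f_\gamma$ is flat-top for every $\gamma>0$.*

(a) *If $\gamma=2\sqrt3-3$, then for all $N$, $d$, $x$ and $f\in\mathcal F_\infty$,*

$$MSE(\hat f_\gamma(x))=\frac{\kappa^dM_\infty^2-f(x)^2}{N}.$$

(b) *Every estimator of $f(x)$ that is unbiased on $\mathcal F_\infty$ has variance at least $(\kappa^d-1)M_\infty^2/N$ at some $f\in\mathcal F_\infty$. Also, for each fixed $d$,*

$$\kappa^d-1\le\liminf_{N\to\infty}NR_\infty(N,d)\le\limsup_{N\to\infty}NR_\infty(N,d)\le\kappa^d.$$

(c) *If $d=1$, then $NR_\infty(N,1)\to\kappa/2$ as $N\to\infty$, and $\hat f_{\sqrt3}$ attains this constant. Up to null sets, its kernel is the only unbiased kernel that does so.*

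*Remark 2.* The numerator in (4) is, up to a constant, a reproducing kernel of the kind studied by de Branges (1968), with the reciprocal of the denominator as weight. This is how (4) was found; the proof does not use that theory.

By Theorem 2(b), unbiased estimation on the cube needs exponentially many observations. To do with fewer, we give up the flat top. For $N\ge2$ set

$$a=\min\Big\{1,\Big(\frac{\log N}{d}\Big)^{1/3}\Big\},\qquad\omega=\frac2\pi\arctan a.$$

For $|\tau|<a$ set $\sigma_\tau=\{(a^2-\tau^2)/(a^2+1)\}^{1/2}$ and $w_\tau=(1-\sigma_\tau)/(1+\sigma_\tau)$. Define, for $y\in R^d$,

$$\Omega(y)=\frac{N^{(1-\omega)/6}}{\pi}\int_{-a}^a\cos\Big(\frac{\log N}{6\pi}\log\frac{a+\tau}{a-\tau}\Big)\prod_{j=1}^d\{w_\tau+(1-w_\tau)K_a(y_j)\}\,\frac{d\tau}{1+\tau^2}.\tag{5}$$

**THEOREM 3.** *There is an absolute constant $C$ such that, for all $N\ge2$ and $d\ge1$,*

$$\tfrac1{500}\,N^{-Ca}\le R_\infty(N,d)\le2N^{-a/6}.$$

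*The upper bound is achieved by (1) with $\Lambda(u)=M_\infty\Omega(Bu/(2\pi))$. Consequently, for $0<\varepsilon\le1/100$, the least $N$ with $R_\infty(N,d)\le\varepsilon^2$ satisfies*

$$\log N\asymp\log(1/\varepsilon)+d^{1/4}\{\log(1/\varepsilon)\}^{3/4},\tag{6}$$

*where $\asymp$ means that the ratio of the two sides lies between positive absolute constants.*

*Remark 3.* The idea of estimating a generating function near one and continuing it analytically to zero is taken from work on population recovery; see Polyanskiy *et al.* (2017) and De *et al.* (2020). There the data are binary vectors with randomly flipped coordinates, and $d^{1/3}$ appears in place of $d^{1/4}$. The smaller exponent here comes from the second moment identity in Lemma 2. The continuation in (5) is by Carleman's formula (cf. Aizenberg (1993)). The lower bound uses mixtures with matching moments, as in Lepski *et al.* (1999).

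## 3. COMPARISONS AND PRACTICAL COMMENTS

### 3.1. *The Customary Flat-Top Kernels*

Let $U$ be uniform on $S_p/2$ and put

$$F(y)=M_p\,\big(Ee^{i(U\cdot y)}\big)^2.\tag{7}$$

This is a density in $\mathcal F_p$ with $F(0)=M_p$. Consider a square integrable kernel whose transform $\lambda$ is real and even and equals one on $S_p$. At $f=F$, Parseval's identity gives

$$\frac{N\,MSE(\hat f(0))}{M_p^2}=\frac1{\mathrm{vol}(S_p/2)}\int\{E\lambda(s+U)\}^2\,ds-1.\tag{8}$$

If $p=2$ and $\|s\|_2\le\sqrt3B/2$, then $s+U\in S_2$ whenever $s\cdot U\le0$. Thus (8) is at least $3^{d/2}/4-1$ for every nonnegative $\lambda$. This covers the Dirichlet kernel and the linear taper of Politis and Romano, and should be compared with the constant in Theorem 1.

If $p=\infty$ and $h=1/B$, then (8) equals $(5/3)^d-1$ for the Dirichlet kernel. For the product of trapezoids with $c=2$ it equals $(38/15)^d-1$. Table I lists some values.

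**TABLE I.** Values of $N\,MSE/M_\infty^2$

| $d$ | Trapezoids, at $F$ | Dirichlet, at $F$ | Theorem 2(a), worst case |
|---|---|---|---|
| 5 | 103 | 11.9 | 1.45 |
| 10 | $1.1\times10^4$ | 164 | 2.11 |
| 20 | $1.2\times10^8$ | $2.7\times10^4$ | 4.44 |
| 50 | $1.5\times10^{20}$ | $1.2\times10^{11}$ | 41.5 |

### 3.2. *Choosing the Value of $c$*

In their Section 3.3, Politis and Romano conjecture that, for a reasonable criterion, the best flat-top kernel has $c=\infty$ and a transform that decays at infinity. Theorem 2(c) decides the matter for $d=1$ when the criterion is the maximal MSE over $\mathcal F_\infty$.

By (11) and (12) below, as $n\to\infty$ through the integers, $K_\gamma(y+n)$ converges boundedly to

$$-2\,\mathrm{Re}\,\frac{e^{2\pi iy}}{1+\gamma-(1-\gamma)e^{2\pi iy}}.$$

For $\gamma=\sqrt3$ this function has harmonics of every positive order. So the best kernel has unbounded spectrum, as conjectured. It is not square integrable, however, and therefore lies outside their family.

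### 3.3. *Scope of the Results*

The set $S_p$ must be known. A linear change of variables extends the results to centered ellipsoids and parallelepipeds. Since $\mathcal F_p\subset\mathcal F_\infty$ for all $p$, and $\mathcal F_p\subset\mathcal F_2$ for $p\le2$, our estimators can be used for other values of $p$, but we claim no optimality there. We make no claim under the weaker smoothness Conditions $C_1$ and $C_2$ of Politis and Romano.

The improvement concerns the maximal risk at a point. Where $f$ is very small compared with $M_p$, a decaying kernel can have smaller variance, and our kernels are not intended for integrated losses. Finally, Theorem 3 determines the exponent of the risk only up to a constant factor.

## 4. TECHNICAL PROOFS

By translation and scaling we take $x=0$. We take $B=2$ when $p=2$, and $B=2\pi$ when $p=\infty$. Then $1/M_2=(4\pi)^\nu\Gamma(\nu+1)$ and $M_\infty=1$.

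Let $\mathcal B$ be the space of real continuous integrable functions whose Fourier transforms vanish outside $S_p$. Let $\mathcal B_0$ consist of those with infinitely differentiable transforms. The members of $\mathcal B_0$ are entire and obey the Paley–Wiener estimates.

The space $\mathcal B_0$ is $L_1$-dense in $\mathcal B$. Indeed, if $\chi\in\mathcal B_0$ and $\chi(0)=1$, then $g((1-\epsilon)y)\chi(\epsilon y)$ lies in $\mathcal B_0$ and tends to $g\in\mathcal B$ in $L_1$ as $\epsilon\downarrow0$. Also, $g=g*\psi$ for a fixed Schwartz function $\psi$, so $\sum_{k\in Z^d}|g(k)|$ is at most a constant multiple of $\|g\|_1$. It therefore suffices to prove the identities below for $g\in\mathcal B_0$.

We use the following two-point bound. Suppose the laws of the sample under $g_0$ and $g_1$ are at total variation distance at most $1/2$. Then, for any estimator $T$,

$$\max_{i=0,1}E_{g_i}(T-g_i(0))^2\ge(g_0(0)-g_1(0))^2/8.\tag{9}$$

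To see this, integrate $\sum_i(T-g_i(0))^2\ge(g_0(0)-g_1(0))^2/2$ against the minimum of the two joint densities.

**LEMMA 1.** *For $p=2$ and $p=\infty$, $R_p(N,d)\ge1/(64N)$.*

*Proof.* The density $F$ in (7) has real zeros, so some translate $F_1$ of it vanishes at the origin. Put $g_0=(F+F_1)/2$ and $g_1=g_0+\theta(F-F_1)/2$, where $\theta=(2N)^{-1/2}$. Both lie in $\mathcal F_p$, and $|g_1-g_0|\le\theta g_0$. The $\chi^2$ divergence between the laws of the sample is at most $(1+\theta^2)^N-1<1$, so their total variation distance is at most $1/2$. Apply (9), with $g_1(0)-g_0(0)=\theta M_p/2$. Q.E.D.

*Proof of Theorem 1.* We use the following facts about Bessel functions of order $\nu\ge1/2$.

(i) The zeros of $t^{-\nu}J(t)$ are real and simple, and the positive zeros of $J$ and $J'$ exceed $\nu$. If $t_1,t_2,\dots$ are the positive zeros of $J$, then
$$\beta(t):=\frac{tJ'(t)}{J(t)}=\nu-\sum_k\frac{2t^2}{t_k^2-t^2}$$
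(Watson (1944, Chapter 15)).

(ii) $|H(t)|$ decreases on $(0,\infty)$, and $|H(t)|^2\le2/(\pi\xi)$ for $t>\nu$ (Watson (1944, Sections 13.73–13.74)).

(iii) $\nu^{1/3}|H(\nu)|$ and $\nu^{2/3}|H'(\nu)|$ are bounded uniformly in $\nu\ge1/2$ (Abramowitz and Stegun (1964, 9.3.31–9.3.34), together with continuity in $\nu$).

We also use the Wronskian $JY'-J'Y=2/(\pi t)$ and the usual expansions at zero and infinity.

We first bound the kernel. For $0<t\le\nu$ we have $\beta>0$ by (i), and so $K^\circ=2|\xi|/(|\xi|+\beta)\in[0,2]$. For $t>\nu$ put $\mathcal E=t^2|H'|^2+\xi^2|H|^2$. Bessel's equation $t(tH')'=-\xi^2H$ and (ii) give

$$\mathcal E'=2t|H|^2\le\frac{4t}{\pi\xi}=\frac4\pi\,\xi'.$$

Hence $t^2|H'|^2\le\nu^2|H'(\nu)|^2+4\xi/\pi$. Multiplying by $|H|^2$ and using (ii) and (iii), we get

$$t^2|H'|^2|H|^2\le\nu^2|H'(\nu)|^2|H(\nu)|^2+8/\pi^2\le C_0^2$$

with $C_0$ absolute. The Wronskian now yields

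$$\frac2\pi|H|\le|J|\,t|H'||H|+t|J'||H|^2\le C_0|J|+\frac{t|J'|}{\xi}\le(C_0+1)\frac{|\xi J+itJ'|}{\xi}.$$

Thus $|K^\circ|\le\pi(C_0+1)$ everywhere.

We next prove the flat-top property. Let $\mathcal Q$ be the closed first quadrant, and extend $\xi$ to $\mathcal Q$ with values in $\mathcal Q$. The denominator in (3) has no zero in $\mathcal Q\setminus\{0\}$, for the following reasons.

- In the open quadrant it equals $J\cdot(\xi+i\beta)$. Here $\mathrm{Im}\,\beta<0$ by (i), so $\mathrm{Re}(\xi+i\beta)>0$.
- On $(0,\nu]$ and on the positive imaginary axis, $J\ne0$ and $\xi+i\beta=i(|\xi|+\beta)$ with $\beta>0$.
- On $(\nu,\infty)$, $\xi$ is positive, and $J$ and $J'$ are real with no common zero.

So $W$ is analytic in the open quadrant and continuous on $\mathcal Q\setminus\{0\}$.

Write $W=(H/J)\cdot2\xi/(\xi+i\beta)$. The second factor tends to one at the origin, and therefore

$$t^dW(t)\to-iA/\pi\quad(t\to0),\qquad A=4^\nu\Gamma(\nu)\Gamma(\nu+1).$$

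On the imaginary axis the second factor is real and $t^dH/J$ is purely imaginary (Abramowitz and Stegun (1964, 9.6.3–9.6.4)). So $t^dW$ is purely imaginary there. As $|t|\to\infty$ in $\mathcal Q$, with $\vartheta=t-\nu\pi/2-\pi/4$,

$$H\sim\Big(\frac2{\pi t}\Big)^{1/2}e^{i\vartheta},\qquad J+\frac{itJ'}{\xi}\sim\Big(\frac2{\pi t}\Big)^{1/2}e^{-i\vartheta}.$$

Hence $W=O(e^{-2\,\mathrm{Im}\,t})$ for large $|t|$.

Let $g\in\mathcal B_0$, and let $\bar g(t)$ be the average of $g(t\theta)$ over unit vectors $\theta$. This function is even, entire and real on both axes. For every $n$ it is $O((1+|t|)^{-n}e^{2|\mathrm{Im}\,t|})$.

Integrate $\bar g(t)\,t^dW(t)\,dt/t$ around the boundary of $\{t\in\mathcal Q:\epsilon\le|t|\le1/\epsilon\}$, take real parts, and let $\epsilon\to0$. The imaginary axis contributes nothing, and the contribution of the large arc tends to zero. That of the small arc tends to $(-iA/\pi)(-i\pi/2)g(0)=-Ag(0)/2$. Consequently

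$$\int_{R^d}K^\circ(\|y\|_2)g(y)\,dy=\frac{2\pi^\nu}{\Gamma(\nu)}\int_0^\infty K^\circ\bar g\,t^{d-1}dt=\frac{\pi^\nu A}{\Gamma(\nu)}\,g(0)=\frac{g(0)}{M_2}.$$

The estimator is therefore unbiased, with variance at most $\pi^2(C_0+1)^2M_2^2/N$. Lemma 1 supplies the lower bound. Q.E.D.

From now on $p=\infty$.

**LEMMA 2.** *Let $d=1$ and $\gamma>0$. The function $K_\gamma$ is bounded, and for every $g\in\mathcal B$,*

$$\int g=\sum_{k\in Z}g(k),\qquad\int K_\gamma g=g(0),\qquad\int K_\gamma^2g=\Big(1+\frac\gamma6\Big)g(0)+\frac1{2\gamma}\sum_{k\ne0}g(k).\tag{10}$$

*Proof.* Take $g\in\mathcal B_0$. The first identity is Poisson's summation formula. For the others, put $t=\pi y$, $\zeta=e^{2it}$, $P=1-\gamma-i\gamma/t$ and

$$\Delta=-2ite^{it}(j_0-i\gamma j_1)=2\gamma+(1-\zeta)P.\tag{11}$$

The first expression shows that, for real $t\ne0$,

$$K_\gamma(y)=-2\,\mathrm{Re}(\zeta/\Delta).\tag{12}$$

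The function $j_0-i\gamma j_1=j_0+i\gamma j_0'$ has no real zero, because the zeros of $j_0$ are simple. It has no zero with $\mathrm{Im}\,t>0$ either, because there

$$\frac{j_0'}{j_0}=\sum_{k\ge1}\Big(\frac1{t-k\pi}+\frac1{t+k\pi}\Big)$$

has negative imaginary part. So the only zero of $\Delta$ in the closed upper half-plane is $t=0$. In that half-plane $|\zeta|\le1$, and the second expression in (11) gives $|\Delta|\ge2\min(1,\gamma)-2\gamma/|t|$. Hence $1/\Delta$ is bounded there outside any neighborhood of zero. It follows that $K_\gamma$ is bounded, since (4) is continuous at zero. Near zero,

$$\frac1\Delta=\frac i{2t}\{1-i\alpha t+O(t^2)\},\qquad\alpha=1-\frac\gamma3.\tag{13}$$

Now suppose that $\rho$ is real and that $V(t)+i\rho/t$ is analytic and bounded on the closed upper half-plane. Then

$$\int g(y)\,\mathrm{Re}\{\zeta V(t)\}\,dy=\rho\int g(y)\frac{\sin2\pi y}{\pi y}\,dy=\rho\,g(0).\tag{14}$$

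Indeed, $g(y)e^{2\pi iy}=O(|y|^{-2})$ in that half-plane, so the bounded analytic part contributes zero by Cauchy's theorem. By (13), $V=-2/\Delta$ qualifies with $\rho=1$. This proves the second identity.

For real $t\ne0$ we have $|\Delta+\zeta P|^2-|\zeta P|^2=|P+2\gamma|^2-|P|^2=4\gamma$. Equivalently, $4\gamma/|\Delta|^2=1+2\,\mathrm{Re}(\zeta P/\Delta)$. Squaring (12) therefore gives

$$K_\gamma^2=\frac2{|\Delta|^2}+2\,\mathrm{Re}\frac{\zeta^2}{\Delta^2}=\frac1{2\gamma}+\mathrm{Re}(\zeta V),\qquad V=\frac P{\gamma\Delta}+\frac{2\zeta}{\Delta^2}.$$

By (13),

$$\frac P{\gamma\Delta}=\frac1{2t^2}+\frac i{2t}\Big(\frac{1-\gamma}\gamma-\alpha\Big)+O(1),\qquad\frac{2\zeta}{\Delta^2}=-\frac1{2t^2}-\frac{i(1-\alpha)}t+O(1).$$

The double poles cancel, and (14) applies with $\rho=1+\gamma/6-1/(2\gamma)$. Together with the first identity, this proves the third. Q.E.D.

These identities pass to products. Let $n(k)$ be the number of nonzero coordinates of $k\in Z^d$. Suppose that a bounded function $L$ satisfies $\int Lg=c_0g(0)+c_1\sum_{k\ne0}g(k)$ on the univariate space $\mathcal B$. Then, in dimension $d$,

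$$\int g(y)\prod_{j=1}^dL(y_j)\,dy=\sum_{k\in Z^d}c_0^{\,d-n(k)}c_1^{\,n(k)}g(k),\qquad g\in\mathcal B,\tag{15}$$

with $0^0=1$. For $g\in\mathcal B_0$ this follows by integrating one coordinate at a time, since each one-variable section of $g$ lies in the univariate $\mathcal B_0$. Taking $L=1$ shows that the numbers $f(k)$, $k\in Z^d$, form a probability distribution whenever $f\in\mathcal F_\infty$.

*Proof of Theorem 2.* Write $\mathbf K(y)=\prod_jK_\gamma(y_j)$. The flat-top property is (15) with $L=K_\gamma$.

If $\gamma=2\sqrt3-3$, then $1+\gamma/6=1/(2\gamma)=\kappa$. So (15) with $L=K_\gamma^2$ gives $\int\mathbf K^2f=\kappa^d$. This proves (a) and the upper bound in (b). If $d=1$ and $\gamma=\sqrt3$, then (10) gives

$$N\,MSE(\hat f_\gamma(0))=\frac1{2\sqrt3}+f(0)\{1-f(0)\}\le\frac\kappa2,\tag{16}$$

with equality when $f(0)=1/2$.

For the lower bounds, fix $\gamma$. The numerator and denominator of (4) are entire functions of $y$ of exponential type at most $2\pi$, and are $O(y^{-2})$ on the real line. By the Paley–Wiener theorem both belong to $\mathcal B$. By (10), the denominator has integral $1+\gamma^2\sum_{k\ne0}(\pi k)^{-2}=1+\gamma^2/3$. Hence

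$$f_0(y)=\prod_{j=1}^d\frac{j_0(\pi y_j)^2+\gamma^2j_1(\pi y_j)^2}{1+\gamma^2/3}$$

is a strictly positive member of $\mathcal F_\infty$, and $\mathbf Kf_0\in\mathcal B$.

Put $\eta=\mathbf K-f_0(0)$ and $v=\int\eta^2f_0$. The function $\eta$ is bounded and $\int\eta f_0=0$. So $f_\theta=(1+\theta\eta)f_0$ belongs to $\mathcal F_\infty$ when $|\theta|\,\|\eta\|_\infty<1$, and

$$f_\theta(0)=\int\mathbf Kf_\theta=f_0(0)+\theta v.$$

Let $T$ be unbiased, with finite variance under $f_0$. Compare the coefficients of $\theta$ in the identity $E_{f_0}[T\prod_i\{1+\theta\eta(X_i)\}]=f_0(0)+\theta v$. This gives

$$v=\mathrm{Cov}_{f_0}\Big(T,\sum_i\eta(X_i)\Big)\le(Nv\,\mathrm{Var}_{f_0}T)^{1/2},\tag{17}$$

so $\mathrm{Var}_{f_0}T\ge v/N$.

For an arbitrary $T$, take $0<\delta<1/\|\eta\|_\infty$. The Fisher information of $f_\theta$ is at most $v/(1-\delta\|\eta\|_\infty)$ for $|\theta|\le\delta$. The prior density $\delta^{-1}\cos^2(\pi\theta/(2\delta))$ on $[-\delta,\delta]$ has information $\pi^2/\delta^2$. The van Trees inequality (Gill and Levit (1995)) thus gives

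$$\sup_{|\theta|\le\delta}E_{f_\theta}(T-f_\theta(0))^2\ge\frac{v^2}{Nv/(1-\delta\|\eta\|_\infty)+\pi^2/\delta^2}.$$

Letting $N\to\infty$ and then $\delta\to0$, we obtain $\liminf NR_\infty(N,d)\ge v$.

For $\gamma=2\sqrt3-3$ we have $v=\kappa^d-f_0(0)^2\ge\kappa^d-1$, which completes (b). For $d=1$ and $\gamma=\sqrt3$ we have $f_0(0)=1/2$, so $v=\kappa/2$ by (16). Finally, an unbiased kernel with maximal variance $\kappa/2$ gives equality in (17) with $N=1$. This forces $T=f_0(0)+\eta=K_{\sqrt3}$ almost everywhere, and (c) follows. Q.E.D.

*Proof of Theorem 3: upper bound.* For $f\in\mathcal F_\infty$ define the polynomial

$$G(w)=\sum_{k\in Z^d}f(k)\,w^{n(k)}.$$

Then $G(0)=f(0)$, and $|G(w)|\le1$ for $|w|\le1$.

Fix $|\tau|<a$ and put $z=1-w_\tau$, so that $0<z\le\min(1,2a)$. Let $L=1-z+zK_a$, and let $\Pi_\tau(y)=\prod_jL(y_j)$ be the product appearing in (5). By (10), the function $L$ has $c_0=1$ and $c_1=w_\tau$. The function $L^2$ has

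$$c_0=1+\frac{z^2a}6\le1+\frac{2a^3}3,\qquad c_1=(1-z)^2+\frac{z^2}{2a}\le(1-z)^2+z\le1.$$

Since $da^3\le\log N$, formula (15) yields

$$\int\Pi_\tau f=G(w_\tau),\qquad\int\Pi_\tau^2f\le e^{2da^3/3}\le N^{2/3}.\tag{18}$$

Put $A=N^{1/6}$. For $\mathrm{Re}\,u>0$, using principal branches, define

$$\sigma(u)=\Big(\frac{a^2+u^2}{a^2+1}\Big)^{1/2},\qquad w(u)=\frac{1-\sigma(u)}{1+\sigma(u)},$$

$$\Psi(u)=\exp\Big[\frac{\log A}{\pi i}\{\log(u+ia)-\log(u-ia)\}\Big].$$

We have $\mathrm{Re}\,\sigma>0$, so $|w|<1$. Also $1\le|\Psi|\le A$, $w(1)=0$ and $\Psi(1)=A^\omega$. The function $G(w(u))\Psi(u)$ is bounded and analytic, so Poisson's formula for the half-plane gives

$$f(0)=\frac{A^{-\omega}}\pi\int_{-\infty}^\infty\mathrm{Re}\{G(w(i\tau))\Psi(i\tau)\}\,\frac{d\tau}{1+\tau^2}.\tag{19}$$

For $|\tau|<a$ the boundary values satisfy $w(i\tau)=w_\tau$ and

$$\mathrm{Re}\,\Psi(i\tau)=A\cos\Big(\frac{\log A}\pi\log\frac{a+\tau}{a-\tau}\Big).$$

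By (5) and (18), this part of (19) equals $\int\Omega f$. For $|\tau|>a$ we have $|\Psi(i\tau)|=1$. The bias is therefore at most $A^{-\omega}$ in absolute value.

Minkowski's inequality and (18) give $\int\Omega^2f\le A^{2-2\omega}N^{2/3}$, so the variance is at most $A^{-2\omega}$. Since $a\le1$, we have $\omega\ge a/2$. Hence the MSE is at most $2A^{-2\omega}\le2N^{-a/6}$. Q.E.D.

The lower bound needs one more estimate.

**LEMMA 3.** *Let $F(y)=j_0(\pi y)^2$ and $F_q(y)=(1-q)F(y)+qF(y-1)$, $y\in R$. For complex $q$ with $|q|\le1$,*

$$\int|F_q|\le1+80|q|^{3/2}.$$

*Proof.* With $r=y-1$, we have $F_q=(1+q\ell)F$, where $\ell=(2r+1)/r^2$ and $\int\ell F=0$. Every complex $z$ satisfies $|1+z|\le1+\mathrm{Re}\,z+\min(|z|^2/2,\,2|z|)$. For $|r|>1/2$ we have $|\ell|\le8$. For $|r|\le1/2$ we have $|\ell|\le2/r^2$ and $F\le4r^2$. Hence

$$\int|F_q|\le1+32|q|^2+\int\min\Big(\frac{8|q|^2}{r^2},16|q|\Big)dr=1+32|q|^2+32\sqrt2\,|q|^{3/2},$$

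which implies the claim. Q.E.D.

*Proof of Theorem 3: lower bound and (6).* Put

$$m=\lceil6\log N\rceil,\qquad\bar q=\frac12\Big(\frac m{160d}\Big)^{2/3},\qquad b=d\bar q,$$

and note that $5\le m\le8\log N$.

If $b<17m$, then $d/\log N$ is bounded by an absolute constant. So $a$ is bounded away from zero, and the lower bound follows from Lemma 1. We may therefore assume $b\ge17m$. This implies $m\le d$, and hence $2\bar q\le1$ and $a=(\log N/d)^{1/3}$.

Let $\delta$ be the error of best uniform approximation of $(1-q)^d$ on $[0,\bar q]$ by polynomials of degree at most $m$, and let $Q$ attain it. Put $u=4+36m^2/b$. Since $b\ge17m\ge85$, we have $u\le b/4$. On $[u/d,\bar q]$ we have $|Q|\le\delta+e^{-u}$. Chebyshev's bound for the growth of a polynomial outside an interval gives

$$1-\delta\le|Q(0)|\le(\delta+e^{-u})\Big(\frac{1+\sqrt{u/b}}{1-\sqrt{u/b}}\Big)^m\le(\delta+e^{-u})e^{3m\sqrt{u/b}}\le(\delta+e^{-u})e^{u/2}.$$

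As $u\ge4$, it follows that $\delta\ge e^{-u/2}/2$.

By the Hahn–Banach and Riesz theorems, there is a signed measure on $[0,\bar q]$ of total variation one that annihilates the polynomials of degree at most $m$ and integrates $(1-q)^d$ to $\delta$. Twice its positive and negative parts are probability measures $\mu_0$ and $\mu_1$ with the same first $m$ moments. Define

$$g_i(y)=\int\prod_{j=1}^dF_q(y_j)\,\mu_i(dq),\qquad i=0,1.$$

Both densities lie in $\mathcal F_\infty$. Since $F_q(0)=1-q$, we have $g_0(0)-g_1(0)=2\delta$.

Expand $\prod_jF_q(y_j)=\sum_nq^nD_n(y)$. Cauchy's formula on the circle $|q|=2\bar q$ and Lemma 3 give

$$\|D_n\|_1\le(2\bar q)^{-n}\exp\{80d(2\bar q)^{3/2}\}=(2\bar q)^{-n}e^{m/2}.$$

The $n$th moments of $\mu_0$ and $\mu_1$ agree for $n\le m$, and differ by at most $\bar q^{\,n}$ otherwise. Therefore

$$\|g_0-g_1\|_1\le e^{m/2}\sum_{n>m}2^{-n}\le e^{-m/6}\le1/N.$$

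The laws of the sample are thus at total variation distance at most $1/2$, and (9) yields

$$R_\infty(N,d)\ge\frac{\delta^2}2\ge\frac{e^{-4}}8\,e^{-36m^2/b}\ge\frac1{500}N^{-Ca}.$$

The last step uses $m^2/b=2\cdot160^{2/3}m^{4/3}d^{-1/3}$ and $m\le8\log N$.

It remains to deduce (6). For $D>0$, the inequality $a\log N\ge D$ is equivalent to $\log N\ge\max(D,d^{1/4}D^{3/4})$. By the upper bound, this inequality with $D=6\log(2/\varepsilon^2)$ suffices for $R_\infty\le\varepsilon^2$. Conversely, suppose $R_\infty\le\varepsilon^2\le10^{-4}$. Then $N\ge2$ by Lemma 1, and the lower bound gives

$$Ca\log N\ge\log\frac1{500\varepsilon^2}\ge\frac12\log\frac1\varepsilon.$$

These two statements prove (6). Q.E.D.
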